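# Dimension and resolution limits of grouping pursuit under an eigenvalue condition

Claude

*Autonomous unpublished manuscript*

## Summary

The theory of grouping pursuit of Shen and Huang (2010) assumes that a design remains well conditioned whenever its $p$ predictors are summed into at most $K$ groups. This article studies when that assumption can hold and what it implies. Consider $n$ observations, predictors of squared length at most $n$, and $3\le K=o(\log n/\log\log n)$. For fixed $0<\eta<1$, we construct designs whose smallest grouped eigenvalue tends to one, its value under orthogonality, when $p\le(1-\eta)n\log n/(2\log K)$. For every design it tends to zero when $p\ge(1+\eta)n\log n/(2\log\lceil K/2\rceil)$. The threshold is thus sharp if $K\to\infty$ in this range. For $K=3$ it is sharp at $\frac12n\log_2n$.

We then take $K$ fixed and at least the square of the number of true groups, $p$ below the first bound, and Gaussian errors. Under any fixed eigenvalue bound in $(0,1)$, the coefficient gap needed for exact grouping on the least favorable design has order $\sigma\{\min(n,p)/n\}^{1/2}$. Consequently, no estimator satisfies the error bound stated by Shen and Huang under their assumptions.

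**Keywords:** Coin weighing; expander graphs; minimax lower bound; restricted eigenvalue; supervised clustering.

## 1 Introduction

Sparse regression can handle exponentially many predictors because a short, wide matrix can be nearly orthogonal on all sparse vectors. Grouping pursuit replaces sparsity by homogeneity: the coefficients take only a few distinct values, all unknown. This article asks how wide a matrix can be while remaining well conditioned on such vectors, and how much this conditioning helps in recovering the groups.

Consider the linear model

$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$

where the fixed design $X=(x_1,\ldots,x_p)$ satisfies $\|x_j\|^2\le n$. A grouping $\mathcal G=(G_1,\ldots,G_k)$ is a partition of $\{1,\ldots,p\}$. Let $Z_{\mathcal G}$ have columns $\sum_{j\in G_l}x_j$, and let $c_{\min}(\mathcal G)$ be the smallest eigenvalue of $Z_{\mathcal G}^TZ_{\mathcal G}/n$.

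Theorem 3 of Shen and Huang (2010) assumes a lower bound on $\min_{|\mathcal G|\le K}c_{\min}(\mathcal G)$. When $K$ and this bound are constants, it asserts that coefficient gaps of order $\sigma(\log p/n)^{1/2}$ suffice for exact grouping, with $p$ nearly exponential in $n$.

Later work on grouping uses other assumptions. Zhu, Shen and Pan (2013) combine grouping with sparsity over a graph, and Ke, Fan and Wu (2015) use a preliminary ordering of the coefficients. Wang et al. (2024) and Behdin et al. (2026) require the approximation error of a wrong grouping to grow with the number of misplaced predictors. To our knowledge, neither the feasibility nor the strength of the original assumption has been determined.

The closest results concern coefficients from a known alphabet. The scale $p\sim\frac12n\log_2n$ is classical in noiseless coin weighing (Erdős and Rényi, 1963; Lindström, 1965). In multiuser detection, Tse and Verdú (2000) showed that the minimum of $\|Xv\|^2/n$ over nonzero $v\in\{0,\pm1\}^p$ tends to one for random designs with bounded $p/n$. Sedaghat, Müller and Marvasti (2014) extended this to Gaussian designs with $p/(n\log_3p)$ kept below $1/2$.

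Unknown values change the problem, because many small coefficients can cancel one large coefficient. With three free values, the grouped eigenvalue of a Gaussian design already vanishes whenever $p/n\to\infty$ (Example 1).

Our first result is that suitable designs prevent this cancellation almost completely. For $3\le K=o(\log n/\log\log n)$, their grouped eigenvalue tends to one with $p$ of order $n\log n/\log K$, and no design improves on this order. The leading constant is optimal when $K=3$ and when $K\to\infty$ in this range. The case $K=3$ raises the multiuser range from $\frac12n\log_3n$ for Gaussian designs to $\frac12n\log_2n$ for constructed ones, while allowing arbitrary values.

Our second result is that, for fixed $K$, even an eigenvalue bound of $0.99$ does not give the resolution $\sigma(\log p/n)^{1/2}$. On the least favorable design, $\log p$ must be replaced by $\min(n,p)$, whatever the estimator.

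Section 2 constructs the designs, and Section 3 states the main results. Section 4 gives three examples, followed by a discussion in Section 5. Section 6 contains the proofs.

## 2 Designs for grouping pursuit

### 2.1 Grouped eigenvalues

Call a matrix *normalized* if its columns have Euclidean norm at most one, as those of $A=X/\sqrt n$ do. Call a vector *$K$-valued* if it has at most $K$ distinct entries. Given a grouping $\mathcal G$ and $\alpha\in\mathbb R^{|\mathcal G|}$, write $v(\mathcal G,\alpha)=\sum_l\alpha_l\mathbf 1_{G_l}$. Define

$$\kappa_K(A)=\min_{|\mathcal G|\le K}\ \min_{\|\alpha\|=1}\|Av(\mathcal G,\alpha)\|^2,\qquad \phi_K(n,p)=\max_A\kappa_K(A),$$

where the maximum is over normalized $n\times p$ matrices. Then $\kappa_K(X/\sqrt n)=\min_{|\mathcal G|\le K}c_{\min}(\mathcal G)$. For $K\ge2$, a coordinate vector shows that $\phi_K\le1$. Orthonormal columns give equality when $p\le n$.

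For a block diagonal matrix,

$$\kappa_K(A_1\oplus A_2)\ge\min\{\kappa_K(A_1),\kappa_K(A_2)\},\tag{2}$$

because every group meets at least one block. Also, $\kappa_K(A)$ depends only on $A^TA$. A matrix with fewer than $n$ rows therefore yields a centered design, by mapping its columns isometrically into $\mathbf 1^\perp\subset\mathbb R^n$.

### 2.2 Expanders at many scales

For a zero-one matrix and a set $T$ of columns, let $\Gamma(T)$ be the set of rows having a one in some column of $T$. We use the following form of the standard random expander bound.

**Lemma 1.** *Let $d\ge2$, $q\ge4d$ and $\Delta\ge4pd/q$ be integers. There is a $q\times p$ zero-one matrix, with $d$ ones in each column and at most $\Delta$ in each row, such that*

$$|\Gamma(T)|\ge(d-2)|T|\quad\text{whenever}\quad|T|\le q^2/(64pd^4).$$

Expanders nearly preserve the $L_1$-norm of sparse vectors (Berinde et al., 2008). In the $L_2$-norm they can fail on vectors whose entries decay over many scales (Guruswami, Manohar and Mosheiff, 2021). We stack expanders whose degrees increase geometrically. In each layer, cancellation is dangerous only for coefficient ratios in a certain interval. These intervals are disjoint, so $K$ values can interfere with a given coefficient in fewer than $K$ layers. Guruswami, Lee and Razborov (2010) combined expander constraints at several scales for a different purpose.

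Fix integers $K\ge2$, $m\ge10K$ and $b\ge1$. Put

$$R=8bm^8,\qquad\theta=R^{-7m},\qquad\text{and assume }p\ge1/\theta.\tag{3}$$

For $s=1,\ldots,m$, take $H_s$ from Lemma 1 with $q=\lfloor p/b\rfloor$, $d=R^s$ and $\Delta=8bR^s$. This is possible because $q\ge p/(2b)\ge4R^m$. Let $S$ be the vertical stack of the matrices $(mR^s)^{-1/2}H_s$. It has unit columns and at most $mp/b$ rows.

**Lemma 2.** *Let $v=v(\mathcal G,\alpha)$ with $|\mathcal G|\le K$ and $\|\alpha\|=1$. If $\|v\|^2\le\theta p$, then $\|Sv\|^2\ge1-5K/m$.*

This is the main technical step. The vector $v$ may have full support, and the ratios of its values are unrestricted.

### 2.3 Completing the design

The remaining vectors have large norm, so a very weak bound suffices for them. Suppose that a normalized matrix $D$ satisfies

$$\|Dv\|^2\ge\frac{m}{\theta p}\|v\|^2\quad\text{for all $K$-valued }v.\tag{4}$$

Then

$$A=\begin{pmatrix}(1-1/m)^{1/2}S\\ m^{-1/2}D\end{pmatrix}\quad\text{is normalized, and}\quad\kappa_K(A)\ge1-\frac{6K}m.\tag{5}$$

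Indeed, Lemma 2 applies if $\|v\|^2\le\theta p$, and otherwise (4) gives $\|Av\|^2\ge1$.

The next two lemmas supply $D$. The first is a union bound. The second uses powers of two, as in coin weighing, together with a few rows that control the unknown values.

**Lemma 3.** *Let $2\le K\le n_1/2$ and $2p<e^{n_1/2}$. There is a normalized $n_1\times p$ matrix $D$ such that, for all $K$-valued $v$,*

$$\|Dv\|^2\ge(8eK)^{-1}K^{-2(p+2)/(n_1-K+1)}\|v\|^2.$$

**Lemma 4.** *For every integer $L\ge1$, there is a normalized $(L^2+L+1)\times L^3$ matrix $D_0$ such that, for all $3$-valued $v$,*

$$\|D_0v\|^2\ge4^{-L}(16L^7)^{-1}\|v\|^2.$$

## 3 Theory

We begin with the number of predictors that the eigenvalue condition permits.

**Theorem 1 (Attainable dimension).** *For each $0<\eta<1$ there is $n_\eta$ with the following property. If $n\ge n_\eta$, $K\ge3$ and*

$$p\le(1-\eta)\frac{n\log n}{2\log K},\tag{6}$$

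*then*

$$\phi_K(n,p)\ge1-\frac{4000\,K\log\log n}{\eta\log n}.$$

*For $K=3$, the same conclusion holds whenever $p\le\frac12(1-\eta)n\log_2n$. The designs can be taken to be centered.*

**Theorem 2 (Bounds for all designs).** *Let $p\ge2n$.*

*(i) If $K\ge3$, then $\phi_K(n,p)\le11\,p\,\lceil K/2\rceil^{2-2p/n}$.*

*(ii) If $K\ge4$, then $\phi_K(n,p)\le\dfrac{2n}{p-n}\,p^{1/(K-3)}$.*

Part (i) adapts the counting argument of coin weighing. Part (ii) uses random rounding in the manner of Maurey (Pisier, 1981).

**Corollary 1 (Threshold).** *Let $n\to\infty$ with $3\le K=o(\log n/\log\log n)$, and fix $0<\eta<1$. Then $\phi_K(n,p)\to1$ under (6), whereas $\phi_K(n,p)\le n^{-\eta+o(1)}$ if*

$$p\ge(1+\eta)\frac{n\log n}{2\log\lceil K/2\rceil}.$$

*The transition from one to zero occurs at $p\sim\frac12n\log_2n$ if $K=3$, and at $p\sim n\log n/(2\log K)$ if $K\to\infty$.*

We now turn to resolution. Let $\mathcal B(K^0,\gamma)$ be the set of $K^0$-valued vectors whose distinct values differ by at least $\gamma$. Let $\mathcal G(\beta)$ be the partition into level sets of $\beta$, and put $N=\min(n,p)$.

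**Theorem 3 (Resolution).** *Assume (1), and let $0<\kappa<1$.*

*(i) Suppose that $K\ge(K^0)^2$, $\kappa_K(X/\sqrt n)\ge\kappa$ and $\gamma\ge6\sigma\{N/(\kappa n)\}^{1/2}$. Then a least squares estimate $\hat\beta$ over $\mathcal B(K^0,\gamma)$ satisfies*

$$\sup_{\beta\in\mathcal B(K^0,\gamma)}P_\beta\{\mathcal G(\hat\beta)\ne\mathcal G(\beta)\}\le e^{-N/2}.$$

*(ii) Fix $K\ge3$ and $0<\eta<1$. There are $c>0$ and $N_0$, depending only on $(K,\kappa,\eta)$, for which the following holds whenever $N\ge N_0$ and (6) is satisfied. There is a centered design with $\|x_j\|^2\le n$ and $\kappa_K(X/\sqrt n)\ge\kappa$ such that, for every $0<\gamma\le c\sigma(N/n)^{1/2}$ and every estimator $\hat{\mathcal G}$,*

$$\min_{\beta\in\{0,\gamma\}^p,\ \beta\text{ nonconstant}}P_\beta\{\hat{\mathcal G}=\mathcal G(\beta)\}\le e^{-cN}.$$

Part (i) is elementary, since it bounds the noise by its full length in the column space. Part (ii) shows that this crude bound has the right order for fixed $K^0\ge2$ and $K\ge(K^0)^2$, throughout the range (6). The lower bound holds even if the two coefficient values and $\sigma$ are known. When $p\ge n$, the required gap does not decrease with the sample size.

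## 4 Examples

**Example 1 (Gaussian designs).** Let $X$ have independent $N(0,1)$ entries. Set $v_1=1$ and $v_j=-t\,\mathrm{Sign}(x_j^Tx_1)$ for $j>1$, where $t=(\pi/2)^{1/2}\|x_1\|/(p-1)$. Given $x_1$, the vector $Xv$ has mean zero, and its expected squared length is at most $t^2(p-1)n$. Hence

$$E\,\kappa_3(X/\sqrt n)\le\frac{\pi n}{2(p-1)}.$$

Gaussian designs therefore fail the condition as soon as $p/n\to\infty$. For fixed $K$, they fall short of the best designs by a factor of order $\log n$ in dimension.

**Example 2 (Many groups).** Let $K=\lceil2\log n/\log\log n\rceil$, and let $p$ be of order $n\log n/\log K$. Theorem 2(ii) gives $\phi_K(n,p)\le(\log n)^{-1/2+o(1)}$. Thus $\log n/\log\log n$ is the scale of $K$ at which Corollary 1 stops being true. For $K\ge3+\log p$, a constant eigenvalue bound forces $p=O(n)$.

**Example 3 (The error bound of Shen and Huang).** Their Theorem 3 has tuning parameters $\lambda_0=\lambda_1$ and $\lambda_2$, and an integer $K^*$ with $K^0<K^*\le\min(\sqrt n,p)$. It assumes that

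$$(2K^*+1)\lambda_1/\lambda_2<\kappa_{(K^*)^2}(X/\sqrt n).\tag{7}$$

For two true groups $\mathcal G^0$ with gap $\gamma$, their inequality (15) bounds the probability of incorrect grouping by

$$\Phi\!\left(-\frac{\{nc_{\min}(\mathcal G^0)\}^{1/2}(\gamma-3\lambda_2/2)}{2\sigma}\right)+p\,\Phi\!\left(-\frac{n\lambda_1}{\sigma\max_j\|x_j\|}\right),\tag{8}$$

where $\Phi$ is the standard normal distribution function.

Take $p=n$ and $K^*=3$. Use the design of Theorem 3(ii) with $K=9$, $\kappa=\eta=1/2$ and $\gamma=c\sigma$. Let $\lambda_1=2\sigma(\log n/n)^{1/2}$ and $\lambda_2=15\lambda_1$. Then (7) holds, and (8) tends to zero uniformly over nonconstant $\beta\in\{0,\gamma\}^p$. Yet every estimator has error probability at least $1-e^{-cn}$ at one of these vectors. So (8) is false under its stated assumptions, and no change of penalty or algorithm can restore it.

Allowing the eigenvalue to vanish does not help in very high dimensions. For predictors with $\|x_j\|^2=n$, (8) can tend to zero only if eventually $\lambda_1\ge\sigma/\sqrt n$ and $\lambda_2<\gamma$. For $p\ge2n$, (7) and Theorem 2(i) then require

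$$\gamma>\frac{\sigma\,4^{p/n}}{44\,p\sqrt n}.$$

Thus $\gamma/\sigma$ must exceed every power of $n$ when $p/(n\log n)\to\infty$.

## 5 Discussion

The grouped eigenvalue controls the distance to the nearest wrong grouping. It gives too little control over how many wrong groupings lie at a comparable distance, and in Theorem 3(ii) there are exponentially many. This resembles the locally dense codes of Dumer, Micciancio and Sudan (2003). It also shows that the separation conditions of Wang et al. (2024) and Behdin et al. (2026), which grow with the number of misplaced predictors, cannot in general be replaced by a bound on $\kappa_K$ with $K$ fixed.

Two quantities remain undetermined. For fixed $K\ge4$, our bounds place the critical value of $p/(n\log n)$ between $1/(2\log K)$ and $1/(2\log\lceil K/2\rceil)$. The case $K=3$ shows that the larger value can be the correct one. In addition, the constant $c$ in Theorem 3(ii) is very small, and we do not know its best dependence on $K$ and $\kappa$.

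## 6 Technical proofs

We use the Chernoff bounds $P(\chi^2_\nu\ge4\nu)\le e^{-\nu/2}$ and, for $0<u<1$, $P(\chi^2_\nu\le u\nu)\le(eu)^{\nu/2}$.

### Proof of Lemma 1

Place the ones successively, column by column. Choose each position uniformly among the rows that have fewer than $\Delta$ ones and are unused in the current column. At most $pd/\Delta\le q/4$ rows are full, so at least $q/2$ rows are always available.

Fix $T$ with $|T|=t$. Call a placement in a column of $T$ a repeat if its row already has a one from $T$. Given the past, each of these $dt$ placements is a repeat with probability at most $2dt/q$. If $|\Gamma(T)|<(d-2)t$, there are at least $2t$ repeats. For $t\le q^2/(64pd^4)$, the probability that this happens for some $T$ of size $t$ is at most

$$\binom pt\binom{dt}{2t}\left(\frac{2dt}q\right)^{2t}\le\left(\frac{e^3pd^4t}{q^2}\right)^t\le3^{-t}.$$

The sum over $t\ge1$ is less than one. ∎

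### Proof of Lemma 2

*Step 1: a gap among the values.* The $K+1$ intervals $(\tau R^{-2},\tau]$, with $\tau=m^4R^{2u-m}$ and $u=0,\ldots,K$, are disjoint. Choose one that contains no $|\alpha_l|$. Then

$$m^4R^{-m}\le\tau\le m^4R^{2K-m}<m^{-1/2}.$$

Call group $l$ *heavy* if $|\alpha_l|>\tau$. At least one group is heavy, and all other groups have $|\alpha_l|\le\tau R^{-2}$. Let $M$ be the maximum of $\alpha_l^2|G_l|$ over heavy groups.

The union of the heavy groups has size at most

$$\theta p/\tau^2\le pR^{-5m}\le q^2/(64pR^{4m}),$$

since $q\ge p/(2b)$ and $R^m\ge256b^2$. Lemma 1 therefore applies to all its subsets in every layer. For disjoint such subsets $B$ and $C$, we obtain

$$\sum_{j\in C}|\Gamma(\{j\})\cap\Gamma(B)|\le d(|B|+|C|)-|\Gamma(B\cup C)|\le2(|B|+|C|).\tag{9}$$

*Step 2: one layer.* Let group $k$ be heavy. For layer $s$, put $a=|\alpha_k|$, $d=R^s$ and $w=am^4/d$, and note that $w<a$. Call the layer *good for $k$* if every group $l$ either has $|\alpha_l|\le w/R$, or is heavy and has $|\alpha_l|\ge w$.

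Suppose that the layer is good for $k$, and that $B\subset G_k$ satisfies $M\le2m^2a^2|B|$. We claim that

$$\sum_{i\in\Gamma(B)}\min\{a,|(H_sv)_i|\}^2\ge(1-1/m)\,a^2d|B|.\tag{10}$$

For $i\in\Gamma(B)$, the coordinates in $B$ have a common sign and contribute at least $a$ in absolute value to $(H_sv)_i$. Thus

$$\min\{a,|(H_sv)_i|\}\ge a-\sum_{j\notin B}(H_s)_{ij}\min\{a,|v_j|\}.\tag{11}$$

Indeed, the right side is nonpositive if some $|v_j|$ appearing in the sum is at least $a$. Otherwise the triangle inequality applies.

Sum (11) over $i\in\Gamma(B)$. The first term gives at least $a(d-2)|B|$. Coordinates with $|v_j|\le w/R$ subtract at most $8bd\,w/R=a/m^4$ in each row, hence at most $ad|B|/m^4$ in total. Each remaining group $l$ is heavy with $|\alpha_l|\ge w$. By (9) with $C=G_l\setminus B$, it subtracts at most

$$2\min\{a,|\alpha_l|\}(|B|+|G_l|)\le2a|B|+\frac{2M}w\le2a|B|+\frac{4ad|B|}{m^2}.$$

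The sum of the left sides of (11) is therefore at least

$$ad|B|\left\{1-\frac{2(K+1)}d-\frac1{m^4}-\frac{4K}{m^2}\right\}\ge ad|B|\left(1-\frac1{2m}\right),$$

using $K\le m/10$ and $d\ge8m^8$. Since $|\Gamma(B)|\le d|B|$, the Cauchy–Schwarz inequality gives (10).

*Step 3: the case $M>2m$.* Let the heavy group $k$ attain $M$. Let $s$ be the smallest integer with $w=am^4R^{-s}\le\tau$. Because $\tau<a\le1$ and $\tau\ge m^4R^{-m}$, we have $1\le s\le m$. Minimality gives $w/R>\tau R^{-2}$, so layer $s$ is good for $k$. Applying (10) with $B=G_k$ yields

$$\|Sv\|^2\ge(1-1/m)M/m\ge1.$$

*Step 4: the case $M\le2m$.* Let $I=\{k:\alpha_k^2\ge1/m\}$. These groups are heavy, and $\sum_{k\in I}\alpha_k^2\ge1-K/m$. Choose $j_k\in G_k$ for each $k\in I$. The set $B=\{j_k\}$ satisfies $M\le2m^2a^2|B|$.

Fix $k\in I$. For $s\le m-2K-1$ we have $w>\tau$. Such a layer is therefore good for $k$ unless $(w/R,w)$ contains some $|\alpha_l|$. These intervals are disjoint as $s$ varies, and none contains $a$. Hence at least $m-3K$ layers are good for $k$.

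Now fix a layer $s$, and let $I_s$ consist of those $k\in I$ for which it is good. By Lemma 1, the sets $\Gamma(\{j_k\})$, $k\in I_s$, can be made disjoint by at most $2K$ deletions in total. Each deletion removes a term of size at most one from (10). Thus

$$\|H_sv\|^2\ge(1-1/m)R^s\sum_{k\in I_s}\alpha_k^2-2K.$$

Dividing by $mR^s$ and summing over $s$ gives

$$\|Sv\|^2\ge\left(1-\frac1m\right)\left(1-\frac{3K}m\right)\left(1-\frac Km\right)-\frac{2K}R\ge1-\frac{5K}m.\qquad∎$$

### Proof of Lemma 3

Let $W$ be an $n_1\times p$ matrix of independent $N(0,1)$ entries. Put $\nu=n_1-K+1$ and $u=e^{-1}K^{-2(p+2)/\nu}$.

For a fixed grouping with at most $K$ groups, the vectors $g_l=W\mathbf 1_{G_l}/|G_l|^{1/2}$ are independent standard normal vectors. The squared distance of $g_l$ from the span of the others is chi-squared with at least $\nu$ degrees of freedom. It is at most $u\nu$ with probability at most $K^{-p-2}$. There are at most $K^{p+1}$ choices of the grouping and $l$. So, with probability at least $1/2$, all these squared distances exceed $u\nu$.

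For every $K$-valued $v$, some group has $\alpha_l^2|G_l|\ge\|v\|^2/K$. On the preceding event, therefore, $\|Wv\|^2\ge u\nu\|v\|^2/K$. The matrix $D=W/(2\sqrt{n_1})$ fails to be normalized with probability at most $pe^{-n_1/2}<1/2$. Hence some realization has both properties, and $\nu\ge n_1/2$ gives the stated constant. ∎

### Proof of Lemma 4

Index the coordinates by $(i,t)$, with $1\le i\le L^2$ and $1\le t\le L$. Let the rows of $2D_0$ be the linear forms

$$y_i=\sum_t2^{-t}v_{it},\qquad z_t=\sum_iv_{it},\qquad v_{11}.$$

Then $D_0$ is normalized. Let $v$ be $3$-valued with $\|v\|_\infty=1$, and let $\delta$ be the largest absolute value of these forms. We show that $\delta\ge2^{-L}/(L^2+1)$. This is clear if $|v_{11}|=1$, so assume $|v_{11}|<1$.

Choose $(i_0,t_0)$ with $|v_{i_0t_0}|=1$ and $t_0$ as small as possible. Every entry with $t<t_0$ equals either $v_{11}$ or a single third value $h$. If $h$ occurs $k\ge1$ times at such an index $t$, then $kh=z_t-(L^2-k)v_{11}$, and so $|h|\le L^2\delta$. All entries with $t<t_0$ are thus bounded by $L^2\delta$ in absolute value. It follows that

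$$\delta\ge|y_{i_0}|\ge2^{-t_0}-\sum_{t_0<t\le L}2^{-t}-L^2\delta=2^{-L}-L^2\delta.$$

Finally, $\|D_0v\|\ge\delta/2\ge2^{-L}/(4L^2)$ and $\|v\|^2\le L^3$. ∎

### Proof of Theorem 1

For $p<n$, use orthonormal columns. For $p\ge n$, set

$$m=\left\lfloor\frac{\eta\log n}{400\log\log n}\right\rfloor,\qquad b=\lceil\log^3n\rceil.$$

If $m<10K$, the asserted bound is negative. We may thus assume $m\ge10K$. Then $K\le\log n$, and all the estimates below are uniform in $K$ and $p$.

For large $n$, we have $R\le\log^{12}n$, and hence $1/\theta\le n^{\eta/4}\le p$. So (3) holds, and

$$m/(\theta p)\le n^{-1+\eta/4+o(1)}.\tag{12}$$

Since $p\le n\log n$, the matrix $S$ has at most $n/\log n$ rows. We allow $D$ at most $n_1=\lfloor n-n/\log n\rfloor-1$ rows.

Under (6), Lemma 3 provides $D$ with $\|Dv\|^2\ge n^{-1+\eta-o(1)}\|v\|^2$ for all $K$-valued $v$. By (12), this implies (4).

For $K=3$ and $p\le\frac12(1-\eta)n\log_2n$, put $L=\lfloor\frac12(1-\eta/2)\log_2n\rfloor$. Let $D$ be block diagonal, with $\lfloor p/L^3\rfloor$ copies of $D_0$ and an identity block for the remaining columns. Its number of rows is at most

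$$\frac p{L^3}(L^2+L+1)+L^3\le\left\{\frac{1-\eta}{1-\eta/2}+o(1)\right\}n\le n_1.$$

Lemma 4 gives $\|Dv\|^2\ge n^{-1+\eta/2-o(1)}\|v\|^2$ for all $3$-valued $v$, which again implies (4).

In both cases, the matrix in (5) has fewer than $n$ rows, so it yields a centered design. Its bound $1-6K/m$ is at least the asserted one. ∎

### Proof of Theorem 2

Let $A$ be a normalized $n\times p$ matrix.

(i) Put $r=\lceil K/2\rceil$ and $\delta=\kappa_K(A)^{1/2}$, and assume $\delta>0$. The difference of two distinct points of $\{0,\ldots,r-1\}^p$ is a nonzero integer vector with at most $2r-1\le K$ values. Their images under $A$ are therefore at least $\delta$ apart.

If $U$ is uniform on this set, then $E\|A(U-EU)\|^2\le pr^2/12$. By Markov's inequality, at least $r^p/2$ images lie in a ball of radius $\rho=r(p/6)^{1/2}$. Comparing volumes gives $r^p/2\le(1+2\rho/\delta)^n$. Since $r^{p/n}\ge4$,

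$$2\rho/\delta\ge r^{p/n}/2-1\ge r^{p/n}/4.$$

Thus $\delta^2\le64\rho^2r^{-2p/n}\le11\,p\,r^{2-2p/n}$.

(ii) Let $Q$ be the orthogonal projection onto the kernel of $A$. Its trace is at least $p-n$, so $Q_{jj}\ge1-n/p$ for some $j$. The vector $z=Qe_j/Q_{jj}$ satisfies

$$Az=0,\qquad z_j=1,\qquad\sum_{i\ne j}z_i^2\le\omega^2,\quad\text{where }\omega^2=\frac n{p-n}.$$

Put $J=\lfloor K/2\rfloor-1$ and $\lambda=p^{1/(2J)}$. For $i\ne j$, let $t_i$ be the smallest of $\omega,\omega/\lambda,\ldots,\omega/\lambda^{J-1}$ that is at least $|z_i|$. Then $t_i\le\lambda|z_i|+\omega\lambda^{1-J}$.

Set $v_j=1$. Independently for $i\ne j$, set $v_i=t_i\,\mathrm{Sign}(z_i)$ with probability $|z_i|/t_i$, and $v_i=0$ otherwise. Then $Ev=z$. The vector $v$ takes at most $2J+2\le K$ values, one of which is $1$. Hence

$$\kappa_K(A)\le E\|Av\|^2\le\sum_{i\ne j}t_i|z_i|\le\lambda\omega^2+\sqrt p\,\lambda^{1-J}\omega^2=2\lambda\omega^2.$$

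The result follows from $2J\ge K-3$. ∎

### Proof of Corollary 1

Convergence to one follows from Theorem 1, including the larger range for $K=3$. For the upper bound, let $r=\lceil K/2\rceil$. The function $xr^{-2x}$ decreases for $x\ge2$. Evaluating the bound of Theorem 2(i) at $p/n=(1+\eta)\log n/(2\log r)$ gives $n^{-\eta+o(1)}$. Finally, $r=2$ when $K=3$, and $\log r\sim\log K$ when $K\to\infty$. ∎

### Proof of Theorem 3

(i) A minimizer exists, because $\mathcal B(K^0,\gamma)$ is closed and $\|X\beta\|^2\ge n\kappa\|\beta\|_\infty^2$ on it. The vector $v=\hat\beta-\beta$ is $(K^0)^2$-valued.

If the two groupings differ, some pair $j,j'$ is together in one and apart in the other. Then $|v_j-v_{j'}|\ge\gamma$, so $\|Xv\|^2\ge n\kappa\gamma^2/2$. On the other hand, the least squares property gives $\|Xv\|\le2\|\Pi\varepsilon\|$, where $\Pi$ projects onto the column space of $X$. This space has dimension at most $N$. The error probability is thus at most

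$$P\{\chi^2_N\ge n\kappa\gamma^2/(8\sigma^2)\}\le e^{-N/2}.$$

(ii) *The design.* Set $m=\lceil10K/(1-\kappa)\rceil$ and $b=m^4$, so that $R=8m^{12}$ and $\theta=R^{-7m}$ are constants. Put $p_1=\min\{p,\lfloor\eta n/8\rfloor\}$. For large $N$, we have $p_1\ge\eta N/9\ge m/\theta$.

Apply (5) to $p_1$ columns with $D=\{m/(\theta p_1)\}^{1/2}I$. This gives the normalized matrix

$$A_1=\begin{pmatrix}(1-1/m)^{1/2}S\\(\theta p_1)^{-1/2}I\end{pmatrix},\qquad\kappa_K(A_1)\ge\kappa,$$

which has at most $2p_1\le\eta n/4$ rows.

Let $n_2=\lfloor(1-\eta/2)n\rfloor$. For large $n$, (6) implies $p-p_1\le(1-\eta/4)n_2\log n_2/(2\log K)$. Theorem 1 then gives a normalized $n_2\times(p-p_1)$ matrix $A_2$ with $\kappa_K(A_2)\ge\kappa$. Omit this block if $p=p_1$. The matrix $A_1\oplus A_2$ has fewer than $n$ rows. Embed its columns in $\mathbf 1^\perp$ and multiply by $\sqrt n$ to obtain $X$. By (2), $\kappa_K(X/\sqrt n)\ge\kappa$.

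*Many nearby groupings.* For $u\in\{0,1\}^{p_1}$, each entry of $H_su$ is an integer between $0$ and $8bR^s$, and so has at most $R^{m+1}$ possible values. The matrix $S$ has at most $p_1/m^3$ rows. Since $m\ge30$, the number of possible vectors $Su$ is at most

$$R^{(m+1)p_1/m^3}\le2^{p_1/4}.$$

Among the $2^{p_1-2}$ vectors with $u_1=0$ and $u_2=1$, there is therefore a set $\mathcal F$ of size at least $2^{p_1/2}$ on which $Su$ is constant.

For $u\in\mathcal F$, extend $\gamma u$ by zeros to a vector $\beta_u\in\mathbb R^p$. These vectors define distinct groupings, each with exactly two groups. For $u,u'\in\mathcal F$,

$$\|X(\beta_u-\beta_{u'})\|^2=\frac{n\gamma^2}{\theta p_1}\|u-u'\|^2\le\frac{n\gamma^2}\theta.\tag{13}$$

*Testing.* Take $c=\min\{(\theta\eta/90)^{1/2},\eta/90\}$. If $\gamma\le c\sigma(N/n)^{1/2}$, the right side of (13) is at most $\sigma^2p_1/10$.

Write $P_u$ for the distribution of $Y$ under $\beta_u$, and fix $u_0\in\mathcal F$. Under $P_{u_0}$, the likelihood ratio $dP_u/dP_{u_0}$ has second moment

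$$\exp\{\|X(\beta_u-\beta_{u_0})\|^2/\sigma^2\}\le e^{p_1/10}.$$

The events $\Omega_u=\{\hat{\mathcal G}=\mathcal G(\beta_u)\}$ are disjoint. Two applications of the Cauchy–Schwarz inequality give

$$\frac1{|\mathcal F|}\sum_{u\in\mathcal F}P_u(\Omega_u)\le\frac{e^{p_1/20}}{|\mathcal F|}\sum_{u\in\mathcal F}P_{u_0}(\Omega_u)^{1/2}\le\frac{e^{p_1/20}}{|\mathcal F|^{1/2}}\le e^{-p_1/10}\le e^{-cN}.$$

Some $u\in\mathcal F$ therefore has $P_u(\Omega_u)\le e^{-cN}$. ∎

## References

1. Behdin K, Benbaki R, Radchenko P, Mazumder R. Modeling with categorical features via exact fusion and sparsity regularisation. 2026. arXiv:2603.25854.
2. Berinde R, Gilbert AC, Indyk P, Karloff H, Strauss MJ. Combining geometry and combinatorics: a unified approach to sparse signal recovery. 2008. arXiv:0804.4666.
3. Dumer I, Micciancio D, Sudan M. Hardness of approximating the minimum distance of a linear code. IEEE Trans Inform Theory 2003;49:22–37.
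4. Erdős P, Rényi A. On two problems of information theory. Publ Math Inst Hungar Acad Sci 1963;8:229–43.
5. Guruswami V, Lee JR, Razborov A. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. Combinatorica 2010;30:47–68.
6. Guruswami V, Manohar P, Mosheiff J. $\ell_p$-spread and restricted isometry properties of sparse random matrices. 2021. arXiv:2108.13578.
7. Ke ZT, Fan J, Wu Y. Homogeneity pursuit. J Amer Statist Assoc 2015;110:175–94.
8. Lindström B. On a combinatorial problem in number theory. Canad Math Bull 1965;8:477–90.
9. Pisier G. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique; 1981.
10. Sedaghat MA, Müller R, Marvasti F. On optimum asymptotic multiuser efficiency of randomly spread CDMA. 2014. arXiv:1410.8366.
11. Shen X, Huang HC. Grouping pursuit through a regularization solution surface. J Amer Statist Assoc 2010;105:727–39.
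12. Tse DNC, Verdú S. Optimum asymptotic multiuser efficiency of randomly spread CDMA. IEEE Trans Inform Theory 2000;46:2718–22.
13. Wang W, Wu S, Zhu Z, Zhou L, Song PXK. Supervised homogeneity fusion: a combinatorial approach. Ann Statist 2024;52:285–310.
14. Zhu Y, Shen X, Pan W. Simultaneous grouping pursuit and feature selection over an undirected graph. J Amer Statist Assoc 2013;108:713–25.
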